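\documentclass[a4paper,oneside,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dn}{\,\lambda\nu(dy)}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}

\title{A projection proof for constrained mean-variance
investment-reinsurance with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In this paper, we give a short proof of the results of Shi and Xu on
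mean-variance investment-reinsurance in the Cram\'er-Lundberg model. As in
their work, the interest rate is deterministic, the excess returns and
volatilities are bounded random processes, the volatility is uniformly
nondegenerate, and portfolios lie in a closed convex cone. We prove that the
two associated stochastic Riccati equations (SREs) with jumps have unique
uniformly positive solutions, and we derive the efficient strategy and
frontier. Each solution is constructed as the ratio of a martingale to an
optimal state, which comes from a projection in $L^2$ and is restarted at every
claim. One application of the product rule then gives existence, uniqueness and
the optimal feedback. No approximation of the equations, comparison theorem,
BMO estimate or Doob--Meyer decomposition is needed. The claim sizes, assumed
bounded by Shi and Xu, need only have a finite second moment.

\smallskip
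\textbf{Keywords:} Mean-variance problem; reinsurance; cone constraints;
stochastic Riccati equations with jumps; Hilbert space projection

\smallskip
\textbf{Mathematics Subject Classification (2020)} 93E20; 60H30; 91G10

\section{Introduction}

An insurer who trades in a financial market and chooses her retention level
faces a constrained control problem, because the retention cannot be negative.
Under the mean-variance criterion and with deterministic coefficients, Bai and
Zhang \cite{BZ} and Bi and Guo \cite{BG} solve this problem through
Hamilton-Jacobi-Bellman equations. Shi and Xu \cite{SX} allow random
coefficients and a convex cone constraint on the portfolio. Their central
result \cite[Theorems 3.2 and 3.3]{SX} is the unique solvability of two
partially coupled stochastic Riccati equations (SREs) with jumps, from which
they obtain the efficient strategy and frontier. Our aim is to prove all of
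these statements by more elementary means.

The proof in \cite{SX} treats the SREs as quadratic backward stochastic
differential equations (BSDEs). For existence, it truncates the controls,
orders the resulting Lipschitz BSDEs by a comparison theorem, and proves strong
convergence of the integrands in the manner of Kobylanski \cite{Ko}. For
uniqueness, it uses a logarithmic transformation, BMO martingales and
Girsanov's theorem. A separate verification argument rests on the
It\^o--Tanaka formula. BSDE methods for cone-constrained problems go back to Hu
and Zhou \cite{HZ}. Hu, Shi and Xu \cite{HSX} and Shi and Xu \cite{SX2} apply
them to fully coupled systems by means of multidimensional comparison theorems.
In the Brownian case, Huang, Shao, Wang and Zhang \cite{HSWZ} give a
geometrically convergent iteration, which again relies on quadratic BSDE theory
and BMO estimates.

A second approach starts from the value function. Czichowsky and Schweizer
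\cite{CS} study cone constraints in a general semimartingale market. They
obtain optimal strategies from the closedness of the set of terminal gains in
$L^2$, express the value through two opportunity processes, and derive coupled
BSDEs from the martingale optimality principle. For unconstrained
matrix-valued SREs with jumps, Zhang, Dong and Meng \cite{ZDM} and Ding, Wen,
Xiong and Zhang \cite{DWXZ} aggregate the conditional values into a process,
apply the Doob--Meyer decomposition, and then identify the drift.

We follow a third approach, in which the Riccati solution is the adjoint
process divided by the optimal state. Tang \cite{Tang} and Sun, Xiong and Yong
\cite{SXY} solve unconstrained Brownian SREs in this way, and Li and Zheng
\cite{LZ} give a related representation under cone constraints in a Brownian
market. With jumps the optimal state may land on zero, so the ratio need not be
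globally defined; see \cite[Example 1.2]{DWXZ}. We therefore use the ratio only
until the next claim, and then restart the optimization from $1$ and from $-1$.
The process so constructed is an It\^o process from the outset. Its upper and
lower bounds come from Jensen's inequality and an energy estimate, and the
first-order condition of the projection identifies its drift. The same
calculation, read in the other direction, shows that every uniformly positive
solution generates the optimal control. This gives uniqueness and verification
together. Beyond It\^o calculus, we use only the projection theorem and
martingale representation. Since no comparison theorem is applied, the claims
need not be bounded.

Several ingredients are borrowed. The projection and the homogeneity argument
in Lemma \ref{lem:proj} follow \cite{CS} and, in the unconstrained case,
\v{C}ern\'y and Kallsen \cite{CK}, who also restart optimal strategies at
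stopping times. Inverting the state between consecutive jumps is used in
\cite{DWXZ}, after the Riccati process has been constructed by other means. The
argument that keeps our denominator away from zero is adapted from Delbaen and
Schachermayer \cite{DS}. Our contribution is to combine these ideas into a
direct construction of the constrained SREs, including their jump components.

Section \ref{fm} describes the model. Section \ref{re} solves the SREs and the
relaxed problem. Section \ref{mv} determines the efficient strategy and
frontier, and Section \ref{cr} comments on the scope of the method. Appendix
\ref{app} states the facts from stochastic calculus that we use.

\section{Problem formulation}\label{fm}

Fix $T>0$. A complete probability space $(\Omega,\cF,\PP)$ carries an
$n$-dimensional Brownian motion $W$ and an independent Poisson random measure
$\gamma$ with intensity $\lambda\nu(dy)dt$, where $\lambda>0$ and $\nu$ is a
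probability measure on $\R_+$. The atoms $(T_j,Y_j)$ of $\gamma$, with
$0<T_1<T_2<\cdots$, are the times and sizes of the claims. We put $T_0=0$ and
$\tilde\gamma(dt,dy)=\gamma(dt,dy)-\lambda\nu(dy)dt$. Integrals in $y$ are over
$\R_+$. We assume
\[
b_Y:=\int y\,\nu(dy)>0,\qquad \sigma_Y^2:=\int y^2\,\nu(dy)<\infty .
\]
Let $\mathbb F=(\cF_t)$ be the augmented filtration generated by $W$ and
$\gamma$, and write $\E_\tau=\E[\,\cdot\,|\cF_\tau]$. Let $L^2_{\mathbb F}$ be
the space of predictable processes, of the dimension given by the context, that
are square integrable for $dt\otimes d\PP$ on $[0,T]\times\Omega$. Relations
between integrands hold almost everywhere (a.e.) for $dt\otimes d\PP$ or
$dt\otimes d\PP\otimes d\nu$. We write $X_-$ for the left limit of a process
and $x^\pm=\max\{\pm x,0\}$.

The interest rate $r$ is bounded, measurable and deterministic. The excess
return $\mu\in\R^m$ and the volatility $\sigma\in\R^{m\times n}$ are bounded
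predictable processes, and $\sigma\sigma^\top\geq\delta I_m$ for a constant
$\delta>0$. The safety loadings $0<\eta\leq\eta_r$ of the insurer and the
reinsurer enter through $b=\lambda b_Y\eta_r>0$ and
$a=\lambda b_Y(\eta-\eta_r)$. A portfolio $\pi$ and a retention level $q$
produce the wealth
\begin{equation}\label{wealth}
dX=(rX_-+\pi^\top\mu+bq+a)\,dt+\pi^\top\sigma\,dW
-q\int y\,\tilde\gamma(dt,dy),\qquad X_0=x .
\end{equation}
Given a closed convex cone $\Pi\subseteq\R^m$, set $\cC=\Pi\times\R_+$. The
admissible strategies form the set
\[
\cU=\{\theta=(\pi,q)\in L^2_{\mathbb F}:\ \theta\in\cC\ \text{a.e.}\}.
\]
The strategy $\theta=0$ leads to the terminal wealth
\[
z_0=xe^{\int_0^Tr_sds}+a\int_0^Te^{\int_t^Tr_sds}dt .
\]
For a target $z\geq z_0$, the mean-variance problem is
\begin{equation}\label{optm}
\text{minimize }\ \mathrm{Var}(X_T)\quad\text{over }\theta\in\cU
\text{ with }\E[X_T]=z .
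\end{equation}
The assumptions of this section remain in force throughout.

\section{Relaxed problem and its solution}\label{re}

For $\zeta\in\R$, we drop the constraint on the mean and consider
\begin{equation}\label{relaxed}
J(\zeta)=\inf_{\theta\in\cU}\E[(X_T-\zeta)^2]-(\zeta-z)^2 .
\end{equation}

\subsection{The SREs}

Set $\ep_1=1$, $\ep_2=-1$ and $\bar b=b+\lambda b_Y$. Given processes
$(P_i,\Lambda_i,\Gamma_i)$, $i=1,2$, write $Q_i(y)=P_{i,-}+\Gamma_i(y)$. For
$w=(v,u)\in\cC$, define $H_i(w)=F_i(v)+G_i(u)$, where
\begin{align*}
F_i(v)&=P_{i,-}|\sigma^\top v|^2+2\ep_iv^\top(P_{i,-}\mu+\sigma\Lambda_i),\\
G_i(u)&=\int\Big\{Q_1[(\ep_i-uy)^+]^2+Q_2[(\ep_i-uy)^-]^2-Q_i\Big\}\dn
+2\ep_iuP_{i,-}\bar b .
\end{align*}
Let $H_i^*=\inf_{\cC}H_i=\inf_\Pi F_i+\inf_{\R_+}G_i$. The SREs are
\begin{equation}\label{SRE}
dP_i=-(2rP_i+H_i^*)\,dt+\Lambda_i^\top dW+\int\Gamma_i(y)\,\tilde\gamma(dt,dy),
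\qquad P_{i,T}=1,\qquad i=1,2 .
\end{equation}
Because $(-1-uy)^+=0$, we have
\[
G_2(u)=u^2\int Q_2y^2\dn-2u\Big(P_{2,-}b-\int\Gamma_2y\dn\Big).
\]
Thus the second equation does not involve $(P_1,\Lambda_1,\Gamma_1)$.
Minimizing this quadratic over $u\geq0$ shows that \eqref{SRE} is exactly the
system (3.4)--(3.5) of \cite{SX}.

\begin{definition}
A triple $(P_i,\Lambda_i,\Gamma_i)$ satisfying the $i$th equation in
\eqref{SRE} is a uniformly positive solution if $P_i$ is adapted and
c\`adl\`ag, $\Lambda_i\in L^2_{\mathbb F}$, $\Gamma_i$ is predictable, and
$P_i$ and $Q_i$ lie between two positive constants. In particular, $\Gamma_i$
is bounded.
\end{definition}

\begin{theorem}\label{main}
Under the assumptions of Section \ref{fm}, the equation \eqref{SRE} with $i=2$
has exactly one uniformly positive solution. With this solution inserted, the
equation with $i=1$ also has exactly one uniformly positive solution.
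\end{theorem}

We begin with two preliminary observations. Put
$\delta_0=\min\{\delta,\lambda\sigma_Y^2\}$. If the $P_i$ and $Q_i$ are bounded
and at least $c>0$, then $H_i$ is continuously differentiable on $\cC$ and
$H_i(w)-c\delta_0|w|^2$ is convex. Hence $H_i$ has a unique minimizer
$\hat w_i=(\hat v_i,\hat u_i)$ in $\cC$, characterized by
\begin{equation}\label{static}
(w'-\hat w_i)^\top\nabla H_i(\hat w_i)\geq0\quad\text{for all }w'\in\cC .
\end{equation}
The choices $w'=0$ and $w'=2\hat w_i$ give
$\hat w_i^\top\nabla H_i(\hat w_i)=0$. The process $\hat w_i$ is predictable,
since $\{\hat w_i\in D\}=\{\inf_DH_i=H_i^*\}$ for compact $D\subset\cC$.
Moreover, $0\geq H_i(\hat w_i)\geq\hat w_i^\top\nabla H_i(0)
+c\delta_0|\hat w_i|^2$ yields
\begin{equation}\label{growth}
|\hat w_i|\leq C(1+|\Lambda_i|).
\end{equation}
Here and below $C$ denotes a generic constant.

Next, $r$, $a$ and $\zeta$ can be removed. Let
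\begin{equation}\label{scale}
\rho_t=e^{\int_t^Tr_sds},\qquad
h^\zeta_t=\rho_t^{-1}\Big(\zeta-a\int_t^T\rho_s\,ds\Big).
\end{equation}
The process $\rho(X-h^\zeta)$ solves \eqref{wealth} with $r=a=0$ and control
$\rho\theta$. It starts at $z_0-\zeta$ and ends at $X_T-\zeta$. Likewise,
dividing both triples $(P_i,\Lambda_i,\Gamma_i)$ by $\rho^2$ deletes the term
$2rP_i$ from \eqref{SRE} and leaves $\hat w_i$ unchanged. \emph{For the rest of
this subsection we therefore take $r=a=0$.} The state equation is then
$dX=dR(\theta)$, where
\[
R_t(\theta)=\int_0^t(\pi^\top\mu+bq)\,ds+\int_0^t\pi^\top\sigma\,dW
-\int_0^t\!\!\int qy\,\tilde\gamma(ds,dy).
\]

To an It\^o process $dM=\beta\,dt+Z^\top dW+\int K\,\tilde\gamma(dt,dy)$ (see
Appendix \ref{app}) we attach the $\R^{m+1}$-valued process
\[
g=\Big(M_-\mu+\sigma Z,\ \ bM_--\int yK\dn\Big).
\]
If $\beta=0$ and $dX=dR(\theta)$, the product rule reads
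\begin{equation}\label{product}
d(XM)=\theta^\top g\,dt+d(\text{local martingale}).
\end{equation}
The condition that links the control problem to the SREs is
\begin{equation}\label{VI}
(w'-\theta)^\top g\geq0\quad\text{for all }w'\in\cC .
\end{equation}
For $\theta\in\cC$ it implies $\theta^\top g=0$, by the choices $w'=0$ and
$w'=2\theta$.

Let $S\leq T$ be a stopping time and $\xi\in L^2(\cF_S)$. A control
$\theta\in L^2_{\mathbb F}$ that vanishes on $[0,S]$ has the \emph{state}
$X=\xi+R(\theta)$ on $[S,T]$. Its \emph{adjoint} is the martingale
$M_t=\E_t[X_T]$, defined on the whole of $[0,T]$; this is an It\^o process by
(A2). \emph{Problem $(S,\xi)$} is to minimize $\E[X_T^2]$ over the set $\cU_S$
of admissible controls that vanish on $[0,S]$. Set
\[
\kappa=2(\|\mu\|_\infty^2+b^2)/\delta_0,\qquad c_0=e^{-\kappa T}.
\]
The proof of Theorem \ref{main} uses three lemmas. The first solves Problem
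$(S,\xi)$ without reference to the SREs.

\begin{lemma}\label{lem:proj}
Let $\tau$ be a stopping time with $S\leq\tau\leq T$.
\begin{enumerate}
\item[(i)] Every $\theta\in L^2_{\mathbb F}$ that vanishes on $[0,S]$ satisfies
\begin{equation}\label{energy}
c_0\Big(X_\tau^2+\frac{\delta_0}{2}\,\E_\tau\int_\tau^T|\theta|^2dt\Big)
\leq\E_\tau[X_T^2].
\end{equation}
\item[(ii)] Problem $(S,\xi)$ has a unique optimal control. A control
$\theta\in\cU_S$ is optimal if and only if it satisfies \eqref{VI} a.e.\ on
$(S,T]$, with $g$ attached to its adjoint.
\item[(iii)] For the optimal control, $X_\tau M_\tau=\E_\tau[X_T^2]$. Moreover,
$c_0\leq M/X\leq1$ on $[S,T]$ wherever $X\neq0$.
\item[(iv)] Mark the optimal control, state and adjoint of Problem
$(\tau,\ep_i)$ by the superscript $\tau,i$, and put
$L_i(\tau)=\ep_iM^{\tau,i}_\tau\in[c_0,1]$. Then the optimal state and adjoint
of Problem $(S,\xi)$ satisfy
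\begin{equation}\label{flow}
M_\tau=L_1(\tau)X_\tau^+-L_2(\tau)X_\tau^- .
\end{equation}
\end{enumerate}
\end{lemma}
\pf
(i) By (A3) and Young's inequality, $e^{\kappa t}X_t^2$ is a martingale plus
the time integral of
\[
e^{\kappa t}\Big[\kappa X^2+2X(\pi^\top\mu+bq)+|\sigma^\top\pi|^2
+\lambda\sigma_Y^2q^2\Big]\geq\frac{\delta_0}{2}|\theta|^2 .
\]
Integrate over $(\tau,T]$ and apply $\E_\tau$.

(ii) The linear map $R_T:L^2_{\mathbb F}\to L^2(\cF_T)$ is bounded. By (i) with
$S=\tau=0$ and $\xi=0$, it is also bounded below. Therefore $\xi+R_T(\cU_S)$ is
closed and convex, and its element of least norm comes from a unique control.
By the projection theorem and \eqref{product}, $\theta$ is this control if and
only if
\[
0\leq\E[X_TR_T(\theta'-\theta)]=\E\int_S^T(\theta'-\theta)^\top g\,dt
\quad\text{for all }\theta'\in\cU_S .
\]
Clearly \eqref{VI} is sufficient. For necessity, take $\theta'=w'$ on
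$(S,T]\cap\{(w'-\theta)^\top g<0\}$ and $\theta'=\theta$ elsewhere, and let
$w'$ range over a countable dense subset of $\cC$.

(iii) Since $\theta^\top g=0$, the process $XM$ is a martingale on $[S,T]$ by
\eqref{product} and (A3). Its terminal value is $X_T^2$. Now \eqref{energy}
gives $c_0X^2\leq XM$, and Jensen's inequality gives $M^2\leq XM$. By right
continuity, both hold simultaneously for all times in $[S,T]$.

(iv) By the criterion in (ii), $\theta\one_{(\tau,T]}$ is optimal for Problem
$(\tau,X_\tau)$. Consider also the control
$X_\tau^+\theta^{\tau,1}+X_\tau^-\theta^{\tau,2}$. It is square integrable by
\eqref{energy}, because $\E_\tau[(X_T^{\tau,i})^2]=L_i(\tau)\leq1$. On the
event $\{\ep_iX_\tau\geq0\}\in\cF_\tau$, its state, adjoint and process $g$
after $\tau$ are $|X_\tau|$ times those of $\theta^{\tau,i}$. Since $\cC$ is a
cone, it satisfies \eqref{VI} and is optimal too. The two controls thus
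coincide, and comparing their adjoints at $\tau$ gives \eqref{flow}.
\eof

The second lemma contains the only calculation with the generators.

\begin{lemma}\label{lem:ito}
For $i=1,2$, let
\begin{equation}\label{ito}
dP_i=-f_i\,dt+\Lambda_i^\top dW+\int\Gamma_i\,\tilde\gamma(dt,dy)
\end{equation}
be It\^o processes with $P_i$ and $Q_i$ between two positive constants. Let
$S\leq S'\leq T$ be stopping times with no claim in $(S,S')$. Suppose that
$dX=dR(\theta)$ on $(S,S']$, where $\theta$ is predictable, $\cC$-valued and
pathwise square integrable, and that $\ep_iX>0$ on $[S,S')$ for a fixed $i$.
Then
\[
M:=P_1X^+-P_2X^-
\]
is an It\^o process on $[S,S']$. At a.e.\ point of this interval, \eqref{VI}
holds if and only if $\theta=|X_-|\hat w_i$, and in that case the drift of $M$
is
\[
\beta=X_-(H_i^*-f_i).
\]
\end{lemma}
\pf
We omit the index $i$ from $\ep,P,\Lambda,\Gamma,f,H$. On $(S,S')$, where $X$
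and $P$ are continuous, write $\theta=|X|w$ with $w=(v,u)$, and put
\[
\psi(y)=Q_1(\ep-uy)^+-Q_2(\ep-uy)^-,\qquad
A=\ep v^\top(P\mu+\sigma\Lambda)+\ep uP\bar b .
\]
The definition of $H$ gives
\begin{align*}
H(w)&=P|\sigma^\top v|^2+2A+\int[(\ep-uy)\psi-Q_i]\dn,\\
\tfrac12\nabla H(w)&=\Big(P\sigma\sigma^\top v+\ep(P\mu+\sigma\Lambda),\ \
\ep P\bar b-\int y\psi\dn\Big).
\end{align*}
Before $S'$ we have $M=PX$ and
$dX=\ep X[(v^\top\mu+u\bar b)dt+v^\top\sigma\,dW]$, so that
\[
dM=X\Big(A-f-\int\Gamma\dn\Big)dt+Z^\top dW,\qquad
Z=X(\Lambda+\ep P\sigma^\top v).
\]
If a claim of size $y$ arrives at $S'$, then $M$ jumps by
\[
K(y):=Q_1(X_--qy)^+-Q_2(X_--qy)^--M_- .
\]
This field is predictable, satisfies $|K|\leq C(|X_-|+qy)$, and equals
$X(\ep\psi-P)$ on $(S,S')$. Hence $M$ is an It\^o process with integrands
$(Z,K)$. Compensating the jump adds $\int K\dn$ to the drift, which becomes
\[
\beta=X\Big(A+\int(\ep\psi-Q_i)\dn-f\Big)
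=X\Big(H(w)-\tfrac12w^\top\nabla H(w)-f\Big).
\]
Inserting $Z$ and $K$ into the definition of $g$ gives
\[
g=\tfrac12|X|\,\nabla H(w).
\]
By \eqref{static} and the cone property, \eqref{VI} is therefore equivalent to
$w=\hat w_i$. In that case $w^\top\nabla H(w)=0$ and $H(w)=H_i^*$.
\eof

The third lemma shows that any uniformly positive solution generates the
optimal control.

\begin{lemma}\label{lem:feedback}
Let $(P_i,\Lambda_i,\Gamma_i)$, $i=1,2$, be uniformly positive solutions of
\eqref{SRE}. For $s\in[0,T]$ and $\xi\in\R$, the feedback
\begin{equation}\label{feedback}
\theta=\hat w_1X_-^++\hat w_2X_-^-\quad\text{on }(s,T]
\end{equation}
is admissible and optimal for Problem $(s,\xi)$, and its adjoint equals
$P_1X^+-P_2X^-$ on $[s,T]$. If $\xi\leq0$, then $X\leq0$ throughout, and the
conclusion requires only a uniformly positive solution of the second equation.
\end{lemma}
\pf
We construct $X$ from one claim to the next. If it starts such an interval with
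sign $\ep_i$, it follows
\[
dX=\ep_iX\big[(\hat v_i^\top\mu+\hat u_i\bar b)\,dt
+\hat v_i^\top\sigma\,dW\big].
\]
By \eqref{growth} this equation is solved by a stochastic exponential, which
keeps its sign. If $X$ starts the interval at zero, it stays there. At $T_j$ it
jumps by $-q_{T_j}Y_j$. There are finitely many claims, so we obtain a
c\`adl\`ag state on $[s,T]$ with $\int_s^T|\theta|^2dt<\infty$ a.s.

Set $M=P_1X^+-P_2X^-$. Apply Lemma \ref{lem:ito} with $f_i=H_i^*$ to each of
these intervals, on the event that $X$ starts it with sign $\ep_i$. Once $X$ is
zero, $\theta$ and $M$ vanish as well. We find that $M$ is a local martingale
and that \eqref{VI} holds on $(s,T]$. By \eqref{product}, $XM$ is a local
martingale. Since $XM\geq cX^2$ for some $c>0$, it is a supermartingale, and
\[
c\,\E[X_\tau^2]\leq\E[\xi M_s]<\infty
\quad\text{for all stopping times }\tau\in[s,T].
\]
Take $\tau=T\wedge\inf\{t\geq s:\int_s^t|\theta|^2\geq k\}$ and apply
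\eqref{energy} at time $s$ to $\theta\one_{(s,\tau]}$, whose terminal state is
$X_\tau$. This bounds $\E\int_s^\tau|\theta|^2dt$ independently of $k$, so
$\theta\in\cU_s$. It follows that $\sup_t|M_t|\leq C\sup_t|X_t|\in L^2$. As
$M_T=X_T$, the process $M$ is the adjoint of $\theta$, and Lemma
\ref{lem:proj}(ii) proves optimality.

Claims can only lower $X$, so $\xi\leq0$ implies $X\leq0$. Lemma \ref{lem:ito}
is then used only with $i=2$, and we may put $P_1\equiv1$ in it.
\eof

\noindent\textbf{Proof of Theorem \ref{main}.}
We first construct a solution of the system. Let $S_j=T_j\wedge T$ for
$j\geq0$. Almost surely, $S_j=T$ for large $j$, and $T$ is not a claim time.

\smallskip
\emph{Step 1. Almost surely, $\ep_iX^{S_j,i}$ is positive and bounded away from
zero on $[S_j,S_{j+1})$.}
Write $(X,M)=(X^{S_j,i},M^{S_j,i})$. For integers $k\geq2$, let
\[
\tau_k=S_{j+1}\wedge\inf\{t\geq S_j:|X_t|\leq1/k\},\qquad
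B_k=\{\tau_k<S_{j+1}\}\in\cF_{\tau_k}.
\]
The events $B_k$ decrease to an event $B$. Since $X$ starts at $\ep_i$ and is
continuous on $[S_j,S_{j+1})$, it suffices to prove $\PP(B)=0$. On $B_k$ we
have $|X_{\tau_k}|=1/k$. Lemma \ref{lem:proj}(iii) gives
$\E[X_T^2\one_{B_k}]\leq k^{-2}$, and hence $X_T=0$ on $B$. The same lemma and
the Cauchy--Schwarz inequality now yield
\[
\frac{c_0}{k}\,\PP(B_k)\leq\E\big[|M_{\tau_k}|\one_{B_k}\big]
\leq\E\big[|X_T|\one_{B_k\setminus B}\big]
\leq\frac1k\,\PP(B_k\setminus B)^{1/2}.
\]
Multiplying by $k$ and letting $k\to\infty$ gives $\PP(B)=0$.

\smallskip
\emph{Step 2. Definition of the solution.}
For $i=1,2$, put
\begin{equation}\label{ratio}
P_{i,t}=\frac{M_t^{S_j,i}}{X_t^{S_j,i}}\quad\text{for }S_j\leq t<S_{j+1},
\qquad P_{i,T}=1 .
\end{equation}
Then $c_0\leq P_i\leq1$. Also $P_{i,S_j}=L_i(S_j)$ for all $j$, both sides
being $1$ when $S_j=T$. By Step 1 and It\^o's formula, between claims $P_i$ is
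the sum of a time integral and an integral $\int\Lambda_i^\top dW$, with
$\int_0^T|\Lambda_i|^2dt<\infty$ a.s. It is continuous at $T$, where the state
and the adjoint agree.

To describe the jumps, let $K^{S_{j+1},i}$ be the jump integrand of the
martingale $M^{S_{j+1},i}$, which is defined on all of $[0,T]$. Define the
predictable field
\[
Q_{i,t}(y)=\ep_i\big(M_{t-}^{S_{j+1},i}+K_t^{S_{j+1},i}(y)\big)
\quad\text{for }S_j<t\leq S_{j+1}.
\]
At each claim in $(0,T]$ we have $Q_{i,T_j}(Y_j)=L_i(S_j)=P_{i,T_j}$. By (A1),
it follows that $c_0\leq Q_i\leq1$ a.e. Hence $\Gamma_i:=Q_i-P_{i,-}$ is
bounded and $\Delta P_{i,T_j}=\Gamma_{i,T_j}(Y_j)$. After compensating these
jumps, we see that $P_i$ is an It\^o process of the form \eqref{ito} for some
$f_i$.

\smallskip
\emph{Step 3. Identification of the drift.}
Fix $i,j$ and again write $(X,M)=(X^{S_j,i},M^{S_j,i})$. The identity
$M=P_1X^+-P_2X^-$ holds on $[S_j,S_{j+1})$ by \eqref{ratio}, and at $S_{j+1}$
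by \eqref{flow}. Thus Lemma \ref{lem:ito} describes $M$ on $[S_j,S_{j+1}]$. But
$M$ is a martingale, so $\beta=0$, and \eqref{VI} holds by Lemma
\ref{lem:proj}(ii). Consequently $f_i=H_i^*$ on every such interval, which is
\eqref{SRE}.

Since $H_i^*\leq H_i(0)=0$, the drift of $P_i^2$ is at least $|\Lambda_i|^2$.
Localization and $0<P_i\leq1$ give $\E\int_0^T|\Lambda_i|^2dt\leq1$. We have
constructed uniformly positive solutions of both equations.

\smallskip
\emph{Step 4. Uniqueness.}
Let $(P_2,\Lambda_2,\Gamma_2)$ be any uniformly positive solution of the second
equation. Lemma \ref{lem:feedback} with $\xi=-1$ shows that $P_{2,s}=L_2(s)$
a.s.\ for each $s\in[0,T]$. For any uniformly positive solution of the first
equation, the same lemma with $\xi=1$ gives $P_{1,s}=L_1(s)$. The variables
$L_i(s)$ are defined by the control problem alone. By right continuity they
determine $P_i$, and $P_i$ determines $(\Lambda_i,\Gamma_i)$.
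\eof

\subsection{Solution to the relaxed problem \eqref{relaxed}}

We return to general $r$ and $a$. From now on, $(P_i,\Lambda_i,\Gamma_i)$ are
the solutions in Theorem \ref{main}. Recall that $\hat v_i$ minimizes $F_i$
over $\Pi$ and $\hat u_i$ minimizes $G_i$ over $\R_+$. In particular,
\[
\hat u_2=\frac{\big(P_{2,-}b-\int\Gamma_2y\dn\big)^+}
{\int(P_{2,-}+\Gamma_2)y^2\dn}.
\]

\begin{theorem}\label{th:relaxed}
For every $\zeta\in\R$, the problem \eqref{relaxed} has a unique optimal
strategy. With $h^\zeta$ as in \eqref{scale}, it is given by
\[
(\hat\pi,\hat q)=(\hat v_1,\hat u_1)(X_--h^\zeta)^+
+(\hat v_2,\hat u_2)(X_--h^\zeta)^-,
\]
and
\[
J(\zeta)=P_{1,0}[(x-h_0^\zeta)^+]^2+P_{2,0}[(x-h_0^\zeta)^-]^2-(\zeta-z)^2 .
\]
If $\zeta\geq z_0$, the optimal wealth satisfies $X\leq h^\zeta$ on $[0,T]$.
\end{theorem}
\pf
The change of variables following \eqref{scale} turns \eqref{relaxed} into
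Problem $(0,z_0-\zeta)$. Lemma \ref{lem:feedback} gives its optimal control,
its adjoint and the assertion on the sign. By Lemma \ref{lem:proj}, the optimal
control is unique and the minimal cost is the product of the state and the
adjoint at time $0$. Undoing the change of variables gives the stated formulas.
\eof

\section{Solution to the mean-variance problem \eqref{optm}}\label{mv}

Let $X^*$ be the optimal state of Problem $(0,-1)$ in the reduced model
$r=a=0$, and set
\[
\ell=P_{2,0}\,e^{-2\int_0^Tr_sds}=L_2(0).
\]
The first two moments of $X_T^*$ determine the right value of $\zeta$.

\begin{lemma}\label{lem:ell}
We have $\E[X_T^*]=-\ell$, $\E[(X_T^*)^2]=\ell$ and $0<\ell<1$.
\end{lemma}
\pf
Everything except $\ell\neq1$ is contained in Lemma \ref{lem:proj}(iii) and the
definition of $L_2(0)$. If $\ell=1$, then $\theta=0$ is optimal, since its cost
is $1$. Its adjoint is $M\equiv-1$, so $g=(-\mu,-b)$. As $b>0$, this violates
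\eqref{VI} at $w'=(0,1)$.
\eof

\begin{theorem}
Under the assumptions of Section \ref{fm}, let $z\geq z_0$ and
\[
\hat\zeta=\frac{z-\ell z_0}{1-\ell}.
\]
Then $\hat\zeta\geq z_0$, and the unique efficient strategy for \eqref{optm} is
\[
\hat\pi=-\hat v_2\,(X_--h^{\hat\zeta}),\qquad
\hat q=-\hat u_2\,(X_--h^{\hat\zeta}).
\]
In the plane of standard deviation and mean, the efficient frontier is the
half-line
\[
\mathrm{Var}(X_T)=\frac{\ell}{1-\ell}\big(\E[X_T]-z_0\big)^2,\qquad
\E[X_T]\geq z_0 .
\]
\end{theorem}
\pf
We have $\hat\zeta-z_0=(z-z_0)/(1-\ell)\geq0$. By Theorem \ref{th:relaxed}, the
stated strategy is therefore the unique minimizer of $\E[(X_T-\hat\zeta)^2]$
over $\cU$. Since the feedback \eqref{feedback} is positively homogeneous, its
terminal wealth is
\[
\hat X_T=\hat\zeta+(\hat\zeta-z_0)X_T^* .
\]
Lemma \ref{lem:ell} gives
\[
\E[\hat X_T]=\hat\zeta-\ell(\hat\zeta-z_0)=z,\qquad
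\mathrm{Var}(\hat X_T)=(\hat\zeta-z_0)^2\ell(1-\ell)
=\frac{\ell}{1-\ell}(z-z_0)^2 .
\]
Every admissible strategy with mean $z$ satisfies
$\mathrm{Var}(X_T)=\E[(X_T-\hat\zeta)^2]-(\hat\zeta-z)^2$. Hence
$(\hat\pi,\hat q)$ is the unique solution of \eqref{optm}.
\eof

\section{Concluding remarks}\label{cr}

We have recovered the unique solvability of the SREs, the optimal feedback and
the efficient frontier of \cite{SX} from a projection and the calculation in
Lemma \ref{lem:ito}. The argument covers every nonzero claim distribution with
a finite second moment, including the exponential and lognormal ones.

The proof depends on three features of the model. Convexity of $\Pi$ provides
the projection and makes \eqref{VI} sufficient for optimality. Finiteness of
the claim intensity makes the number of restarts finite. Finally, the interest
rate is deterministic, which permits the reduction \eqref{scale}. We make no
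claim about nonconvex cones, infinitely many jumps or random interest rates.

\appendix
\section{Facts from stochastic calculus}\label{app}

We call $U$ an \emph{It\^o process} if
$dU=\beta\,dt+Z^\top dW+\int K\,\tilde\gamma(dt,dy)$ with predictable
coefficients such that
\[
\int_0^T\Big(|\beta|+|Z|^2+\int K^2\dn\Big)dt<\infty\quad\text{a.s.}
\]
The same term is used on a stochastic interval. The process determines its
coefficients a.e.\ on that interval, and it is a local martingale exactly when
its drift $\beta$ vanishes. Because $\nu$ is finite, $U$ is continuous between
claims, where $dU=(\beta-\int K\dn)\,dt+Z^\top dW$, and
$\Delta U_{T_j}=K_{T_j}(Y_j)$. For these statements and for (A1) and (A3), see
\cite[Chapters I and II]{JS}. For (A2), see \cite[Lemma 2.3]{TL}.

\begin{enumerate}
\item[(A1)] A predictable subset $D$ of $[0,T]\times\Omega\times\R_+$ satisfies
$\E\iint\one_D\,\gamma(dt,dy)=\E\iint\one_D\dn\,dt$. Hence $D$ is
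$dt\otimes d\PP\otimes d\nu$-null if and only if it a.s.\ contains no atom of
$\gamma$.

\item[(A2)] Every square integrable $\mathbb F$-martingale on $[0,T]$ has a
version that is an It\^o process with $\beta=0$ and
$\E\int_0^T(|Z|^2+\int K^2\dn)\,dt<\infty$.

\item[(A3)] For two It\^o processes $U$ and $U'$, the process
\[
UU'-\int_0^\cdot\Big(U_-\beta'+U'_-\beta+Z^\top Z'+\int KK'\dn\Big)dt
\]
is a local martingale. If the initial values and all six coefficients are
square integrable, it is a martingale, by the Burkholder--Davis--Gundy
inequality.
\end{enumerate}

\end{document}
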